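# LOCAL MINIMAX ESTIMATION IN CONVEX MODELS: A NONASYMPTOTIC THEORY

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be an arbitrary convex set of densities and let $0<\eta<1/2$. Call an $\mathbb L^1$-ball of $\mathscr F$ informative if its minimax $\mathbb L^1$-risk for $n$ observations is at most $\eta$ times its radius. We prove that a single estimator is minimax on all informative balls, up to a factor $C(\eta)$ which depends neither on the model nor on $n$ and tends to 1 as $\eta\to0$. The same holds for every bounded affine parameter, and the statement fails for $\eta=1/2$. The smallest informative ball around $f$ defines a difficulty of estimating $f$, which is attained up to constants at all $f$ simultaneously, both by estimators and by honest confidence sets. Under a mild entropy condition, we show that Fano's bound gives the minimax risk of any convex set up to a factor $n^{o(1)}$. For decreasing densities bounded by $H$ on an interval of length $L$, and $n\ge\log^2(1+HL)$, the difficulty is equivalent, up to an additive $n^{-1/2}$, to Birgé's bound for the risk of the Grenander estimator.

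*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G15.

*Key words and phrases.* Convex models, local nonasymptotic risk, Fano's lemma, confidence sets, Grenander estimator.

## 1. Introduction.

How hard is it to estimate one particular density $f$ from $n$ observations? Taken literally the question is empty, since the estimator which ignores the data and returns $f$ makes no error at $f$. One classical remedy takes the worst case over a model and forgets $f$. The other passes to the limit and forgets $n$. This paper gives an answer which keeps both and is valid in every convex model.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ with respect to a $\sigma$-finite measure for which $\mathbb L^1$ is separable. We write $\|\cdot\|$ for the $\mathbb L^1$ norm and $R_n(f,\hat f_n)=\mathbb E_f\|\hat f_n-f\|$ for the risk. Our starting point is a result of Birgé (1989) about nonincreasing densities on $[0,L)$. Put

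$$
\mathscr L(f,z)=\inf\sum_i\left[\int_{J_i}|f-\bar f_i|+z\Big(\int_{J_i}f\Big)^{1/2}\right],\tag{1.1}
$$

where the infimum runs over finite partitions of $[0,L)$ into intervals $J_i$, and $\bar f_i$ is the mean value of $f$ on $J_i$. By Theorem 1 of that paper, the Grenander estimator $\tilde f_n$ satisfies

$$
R_n(f,\tilde f_n)\le 2\mathscr L(f,1.24\,n^{-1/2})\le\tfrac52\,\mathscr L(f,n^{-1/2}).\tag{1.2}
$$

Birgé called such a bound local nonasymptotic. He observed that nothing similar was available for most models and asked what optimality could mean in this framework. He also suggested that $\mathscr L$ is closely related to the "difficulty in estimating $f$", provided these words can be given a meaning.

Let $\mathscr F$ be a convex set of densities with at least two elements. It may consist of monotone or convex densities of one or several variables, of the densities in a smoothness ball, or of all mixtures of a given kernel. Suppose that a statistician is told that the density belongs to

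$$
B(f,s)=\{g\in\mathscr F:\|g-f\|\le s\},\qquad f\in\mathscr F .
$$

The best risk she can guarantee is $M_n(f,s)=\inf_{\hat f_n}\sup_{g\in B(f,s)}R_n(g,\hat f_n)$. When $s$ is very small the hint does all the work, and we cannot hope to compete with her. We therefore fix $\eta\in(0,1/2)$ and call the ball *informative* if $M_n(f,s)\le\eta s$. Our main result, Theorem 1, provides one estimator such that

$$
\sup_{g\in B(f,s)}R_n(g,\hat f_n)\le C(\eta)\,M_n(f,s)\quad\text{for every informative ball.}\tag{1.3}
$$

The constant depends on $\eta$ alone, and $C(\eta)\to1$ as $\eta\to0$. The theorem applies as well to the estimation of any bounded affine function of $f$ with values in a separable Banach space.

There is a smallest radius $\rho_\eta(f,n)$ for which the ball around $f$ is informative. We call its minimax risk

$$
\mathscr D_\eta(f,n)=M_n\big(f,\rho_\eta(f,n)\big)\tag{1.4}
$$

the *difficulty* of $f$. No estimator has a smaller maximal risk on that ball, and (1.3) achieves this risk, up to $C(\eta)$, around every $f$ at once. We also obtain honest confidence sets whose expected diameter is at most a constant times $\mathscr D_\eta(f,n)$.

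Two further theorems evaluate these quantities. Theorem 2 is a converse to Fano's lemma. On a convex set with polynomial entropy, or with an integrable envelope, the best lower bound provided by that lemma is correct up to a factor $\exp(O(\sqrt{\log n}))$, whatever the norm. Theorem 3 shows that, for uniformly bounded decreasing densities and $n$ above an explicit threshold, $\mathscr L(f,n^{-1/2})$ is of the same order as $\mathscr D_\eta(f,n)+n^{-1/2}$.

Let us compare this with earlier work. Local minimaxity with the exact constant is classical in regular parametric problems, in the limit $n\to\infty$ [Hájek (1972), Le Cam (1986)]. For Hellinger and Kullback–Leibler losses, minimax rates are governed by metric entropy [Le Cam (1973), Birgé (1983), Yang and Barron (1999)], but this principle does not carry over to $\mathbb L^1$ [Birgé (1986)]. For a real linear functional on a convex model, two-point subproblems give the rate [Donoho and Liu (1991)], and Cai and Low (2015) developed a local version for the value of a convex function. Bounds in the spirit of (1.2) under other shape constraints are due to Baraud and Birgé (2016) and Baraud, Halconruy and Maillard (2022).

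The results closest to (1.3) are those of Neykov (2023) for the Gaussian sequence model and of Shrotriya and Neykov (2022) for densities. Their multistage estimators adapt to the local entropy of a general convex model, up to a constant factor. They use the $\mathbb L^2$ loss in settings where it is comparable to the information distance. Theorem 1 needs no relation of this kind, and its constant tends to 1. The closest result to Theorem 2 that we know is due to Chen et al. (2024). For convex models, in a more general interactive setting, their bounds on the required sample size agree up to a polynomial.

The idea behind (1.3) is as follows. A sample of size $n$ from $(1-t)f+tg$ can be manufactured from about $tn$ observations from $g$. In a convex model, reducing the uncertainty by a fixed proportion at distance $s/t$ from $f$ therefore costs only about $t$ times what it costs at distance $s$. We shrink a confidence set step by step, using fresh data at each step. The costs form a geometric series, and when $\eta$ is small nearly the whole sample is left for the final step. Iterated localization with fresh data is a known device, used for example in private estimation by Biswas et al. (2020), and our last step is in the spirit of Le Cam's preliminary estimators.

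Two limitations should be stated.

1. The estimator is assembled from minimax estimators of submodels. Theorem 1 is thus an existence result, and it says nothing about densities outside $\mathscr F$.
2. The difficulty depends on $\eta$ and on the model. If the model is very large, it may have no informative ball of small radius.

## 2. Nonasymptotic risk of a locally minimax estimator.

A *parameter* is a bounded affine map $\vartheta$ from $\mathscr F$ into a separable Banach space, whose norm is also written $\|\cdot\|$. The density itself, as an element of $\mathbb L^1$, is a parameter, denoted by $\iota$. Estimators may be randomized and may take any value in the Banach space. In particular, an estimator of $f$ need not be a density. For nonempty $K\subset\mathscr F$ we set

$$
R_n^\vartheta(g,T)=\mathbb E_g\|T-\vartheta(g)\|,\qquad M_n^\vartheta(K)=\inf_T\sup_{g\in K}R_n^\vartheta(g,T),\qquad d^\vartheta(K)=\operatorname{diam}\vartheta(K).
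$$

We write $M_n^\vartheta(f,s)$ when $K=B(f,s)$, and we omit the superscript when $\vartheta=\iota$. The sample size 0 is allowed, and $M_0^\vartheta(K)\ge d^\vartheta(K)/2$ by the triangle inequality. Convexity enters through the next lemma.

**LEMMA 1.** *Let $f\in\mathscr F$, $s>0$, $0<t\le1$ and $m\ge0$, and let $W$ be binomial $\mathscr B(n,t)$. Then*

$$
t\,\mathbb P[W\le m]\;M_m^\vartheta(f,s/t)\le M_n^\vartheta(f,s).\tag{2.1}
$$

PROOF. We may assume $\mathbb P[W\le m]>0$. If $g\in B(f,s/t)$, then $g_t=f+t(g-f)$ belongs to $B(f,s)$. To generate $n$ observations from $g_t$, draw $n$ independent labels equal to 1 with probability $t$. Then sample from $g$ when the label is 1 and from $f$ otherwise. The number $W$ of labels equal to 1 is $\mathscr B(n,t)$.

If the labels are drawn conditionally on $\{W\le m\}$, this procedure needs at most $m$ observations from $g$. Apply an estimator $T$ to the resulting sample and put $T'=\vartheta(f)+(T-\vartheta(f))/t$. Since $T'-\vartheta(g)=(T-\vartheta(g_t))/t$, we obtain

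$$
t\,\mathbb P[W\le m]\,R_m^\vartheta(g,T')\le R_n^\vartheta(g_t,T).
$$

Take the supremum over $g$ and the infimum over $T$. □

With $m=n$ the lemma gives

$$
M_n^\vartheta(f,s)\le M_n^\vartheta(f,s')\le(s'/s)\,M_n^\vartheta(f,s),\qquad 0<s\le s'.\tag{2.2}
$$

Hence $M_n(f,s)/s$ is continuous and nonincreasing in $s$, and it tends to 0 at infinity because $M_n\le2$. Now take $g\neq f$ in $\mathscr F$ and $s_0=\|g-f\|$. The lemma with $m=0$ gives $M_n(f,ts_0)\ge(1-t)^n\,ts_0/2$, which exceeds $\eta ts_0$ for small $t$. It follows that $B(f,s)$ is informative exactly when $s\ge\rho_\eta(f,n)$, where

$$
0<\rho_\eta(f,n)<\infty,\qquad \mathscr D_\eta(f,n)=\eta\,\rho_\eta(f,n).
$$

The radius $\rho_\eta(f,n)$ is a nonincreasing function of $\eta$.

Let $\psi$ be a parameter and $\gamma>0$. We say that an estimator $T$ of $\psi$ based on $m$ observations is *$\gamma$-good for $K$* if it takes countably many values and, for all $g\in K$,

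$$
\|T-\psi(g)\|\le3d^\psi(K),\qquad R_m^\psi(g,T)\le M_m^\psi(K)+\gamma\,d^\psi(K).\tag{2.3}
$$

Such estimators exist. This is clear when $d^\psi(K)=0$. Otherwise, round a nearly minimax estimator to a countable dense set, fix $g_0\in K$, and replace the value by $\psi(g_0)$ whenever it is farther than $2d^\psi(K)$ from $\psi(g_0)$. The replacement can only decrease the loss at points of $K$.

The localization step is contained in the following result.

**PROPOSITION 1.** *For each $\eta\in(0,1/2)$ there is a constant $A=A(\eta)$ with the following property. Let $\vartheta$ be a parameter, let $0<\beta\le1$, and let $\xi\ge1$ be an integer. From the first $\lfloor\beta n\rfloor$ observations one can construct a nonempty random set $K\subset\mathscr F$, taking countably many values, such that for every $f\in\mathscr F$ and $\psi\in\{\iota,\vartheta\}$,*

$$
\begin{gathered}
\mathbb P_f[f\notin K]\le e^{-\xi},\qquad d^\psi(K)\le\Delta^\psi\ \text{ on }\{f\in K\},\\
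\mathbb E_f\big[d^\psi(K\cup\{f\})\,1_{\{f\notin K\}}\big]\le e^{-\xi}\Delta^\psi,
\end{gathered}\tag{2.4}
$$

*where $\Delta^\psi=A\,\xi\,\beta^{-1}M_n^\psi\big(f,\rho_\eta(f,n)\big)$.*

PROOF. Choose $\gamma\in(0,1)$ and then an integer $a\ge1$, both depending only on $\eta$, such that

$$
\omega=\frac{2\eta}{1-\gamma}+4\gamma<1,\qquad \exp(-2\gamma^2a/9)\le\frac{\omega}{4e}.
$$

For $j\ge0$ put

$$
x_j=\frac{\beta n(1-\omega)^2\omega^j}{a\xi},\qquad m_j=\lfloor x_j\rfloor,\qquad k_j=a\xi j,\qquad t_j=\frac{\gamma x_j}{n}.
$$

Then $\sum_jk_jm_j\le\beta n$. Fix $j_0\ge1$ with $m_{j_0}=0$.

We define sets $\mathscr F=K_{j_0}\supset\dots\supset K_0=K$. Given $K_j$ with $j\ge1$, take $k_j$ new batches of $m_j$ observations. For $\psi\in\{\iota,\vartheta\}$, apply to each batch, with independent randomizations, an estimator of $\psi$ which is $\gamma$-good for $K_j$. Let $\bar T^\psi$ be the average of the results, and put

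$$
K_{j-1}=\big\{g\in K_j:\ \|\bar T^\psi-\psi(g)\|\le M_{m_j}^\psi(K_j)+2\gamma\,d^\psi(K_j)\ \text{ for }\psi=\iota,\vartheta\big\}.
$$

If this set is empty, let $K_{j-1}$ consist of one point of $K_j$. Only countably many sets can occur, so the construction is measurable.

Fix $f$. Write $\rho=\rho_\eta(f,n)$ and $\Delta_j^\psi=M_n^\psi(f,\rho)/(\eta t_j)$, so that $\Delta_j^\iota=\rho/t_j$ and $\Delta_{j-1}^\psi=\omega\Delta_j^\psi$. For $0<t\le t_j$, Markov's inequality shows that a $\mathscr B(n,t)$ variable exceeds $m_j$ with probability at most $\gamma$. By Lemma 1,

$$
M_{m_j}^\psi(f,\rho/t)\le\frac{M_n^\psi(f,\rho)}{(1-\gamma)\,t},\qquad 0<t\le t_j.\tag{2.5}
$$

We claim that

$$
f\in K_j\quad\Longrightarrow\quad d^\psi(K_j)\le\Delta_j^\psi\ \text{ for }\psi=\iota,\vartheta.\tag{2.6}
$$

Consider first $j=j_0$ and put $d=d(\mathscr F)$. If $d>\rho/t_{j_0}$, then (2.5) with $t=\rho/d$ gives $d/2\le M_0(\mathscr F)\le\eta d/(1-\gamma)$, which is impossible. Thus $d\le\Delta_{j_0}^\iota$ and $\mathscr F=B(f,\rho/t_{j_0})$. Another application of (2.5) gives $d^\vartheta(\mathscr F)\le2M_0^\vartheta(\mathscr F)\le\Delta_{j_0}^\vartheta$.

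Suppose now that (2.6) holds for $j$ and that $f\in K_{j-1}$. Then $f\in K_j$, and hence $K_j\subset B(f,\rho/t_j)$. From the definition of $K_{j-1}$ and (2.5),

$$
d^\psi(K_{j-1})\le2M_{m_j}^\psi(K_j)+4\gamma\,d^\psi(K_j)\le\Big(\frac{2\eta}{1-\gamma}+4\gamma\Big)\Delta_j^\psi=\Delta_{j-1}^\psi .
$$

This proves (2.6).

It remains to bound the probability of losing $f$. Condition on $K_j$ and assume $f\in K_j$. The quantity $\|\bar T^\psi-\psi(f)\|$ is at most the average of $k_j$ independent losses. By (2.3), these lie in $[0,3d^\psi(K_j)]$ and have mean at most $M_{m_j}^\psi(K_j)+\gamma d^\psi(K_j)$. Hoeffding's inequality, applied to both parameters, yields

$$
\mathbb P_f[f\in K_j\setminus K_{j-1}]\le2\exp(-2\gamma^2k_j/9)\le e^{-\xi}(\omega/2)^j .
$$

On this event $K\cup\{f\}\subset K_j$, so that $d^\psi(K\cup\{f\})\le\omega^{-j}\Delta_0^\psi$ by (2.6). Summing over $j\ge1$ gives (2.4) with $\Delta^\psi=\Delta_0^\psi$, that is, with $A=a/[\eta\gamma(1-\omega)^2]$. □

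Our main result follows.

**THEOREM 1.** *There is a finite function $C$ on $(0,1/2)$, with $C(\eta)\to1$ as $\eta\to0$, such that the following holds. For every convex model $\mathscr F$, parameter $\vartheta$, integer $n\ge1$ and $\eta\in(0,1/2)$, there is an estimator $\hat\vartheta_n$ satisfying*

$$
\sup_{g\in B(f,s)}R_n^\vartheta(g,\hat\vartheta_n)\le C(\eta)\,M_n^\vartheta(f,s)\tag{2.7}
$$

*for all $f\in\mathscr F$ and all $s>0$ such that $M_n(f,s)\le\eta s$.*

PROOF. We first construct an estimator such that, for every $f\in\mathscr F$,

$$
R_n^\vartheta(f,\hat\vartheta_n)\le C_1(\eta)\,D,\qquad\text{where } D=M_n^\vartheta(f,\rho),\quad\rho=\rho_\eta(f,n),\tag{2.8}
$$

and $C_1(\eta)\to1$ as $\eta\to0$.

For any $\eta$, we may apply Proposition 1 with $\beta=\xi=1$ and return the value of $\vartheta$ at some point of $K$. This gives (2.8) with the constant $2A(\eta)$.

For small $\eta$ we proceed differently. Put

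$$
\beta=\eta^{1/2},\qquad\xi=\lceil\log(1/\eta)\rceil,\qquad\delta=A(1/4)\,\xi\,\eta^{1/2},\qquad t=1-\sqrt\beta ,
$$

and assume $\eta$ is so small that $\eta\le1/4$, $\delta\le1$ and $\sqrt\beta<t^2$. Construct $K$ by Proposition 1 with these values of $\beta$ and $\xi$, but with $1/4$ in place of $\eta$. Since $\rho_{1/4}(f,n)\le\rho$, the bounds in (2.4) satisfy

$$
\Delta^\iota\le\delta\rho\le\rho,\qquad\Delta^\vartheta\le\delta D/\eta .
$$

Let $\hat\vartheta_n$ be $\eta$-good for $K$ and based on the remaining $m=n-\lfloor\beta n\rfloor$ observations.

If $f\in K$, then $K\subset B(f,\rho)$, and the conditional risk is at most $M_m^\vartheta(f,\rho)+\delta D$. If $f\notin K$, the loss is at most $4d^\vartheta(K\cup\{f\})$ by (2.3), so this event contributes at most $4e^{-\xi}\Delta^\vartheta\le4\delta D$. With $W$ distributed as $\mathscr B(n,t)$, Lemma 1 now gives

$$
R_n^\vartheta(f,\hat\vartheta_n)\le M_m^\vartheta(f,\rho/t)+5\delta D\le\Big(\frac1{t\,\mathbb P[W\le m]}+5\delta\Big)D .
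$$

The event $\{W>m\}$ equals $\{n-W<\lfloor\beta n\rfloor\}$, and it is empty when $\beta n<1$. When $\beta n\ge1$, Chebyshev's inequality bounds its probability by $(n\sqrt\beta\,t^2)^{-1}\le\sqrt\beta/t^2$. Thus (2.8) holds with $C_1(\eta)=1+O(\eta^{1/4})$, uniformly in $n$.

To obtain (2.7), use the estimator of (2.8) that corresponds to $\eta_1=(\eta/2)^{1/2}\in(\eta,1/2)$. Suppose $M_n(f,s)\le\eta s$, let $g\in B(f,s)$, and put $u=\eta s/(\eta_1-\eta)$. Since $B(g,u)\subset B(f,s+u)$, (2.2) gives, for every parameter $\psi$,

$$
M_n^\psi(g,u)\le\frac{\eta_1}{\eta_1-\eta}\,M_n^\psi(f,s).
$$

For $\psi=\iota$ the right-hand side is at most $\eta_1u$. Therefore $\rho_{\eta_1}(g,n)\le u$, and

$$
M_n^\psi\big(g,\rho_{\eta_1}(g,n)\big)\le\big(1-\sqrt{2\eta}\,\big)^{-1}M_n^\psi(f,s).\tag{2.9}
$$

Applying (2.8) at $g$ proves (2.7) with $C(\eta)=C_1(\eta_1)/(1-\sqrt{2\eta})$. □

Taking $\beta=1$ in Proposition 1 gives confidence sets.

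**COROLLARY 1.** *For every convex model, $\eta\in(0,1/2)$ and integer $\xi\ge1$, there is a random set $K$ such that, for all $f\in\mathscr F$,*

$$
\mathbb P_f[f\in K]\ge1-e^{-\xi},\qquad\mathbb E_f[\operatorname{diam}K]\le2A(\eta)\,\xi\,\mathscr D_\eta(f,n).
$$

Taking $\eta=M_n(\mathscr F)/s_n$ in Theorem 1 gives exact asymptotic optimality.

**COROLLARY 2.** *Let $\mathscr F$ be convex and let $s_n/M_n(\mathscr F)\to\infty$. For every parameter $\vartheta$ there are estimators such that, uniformly over $f\in\mathscr F$ and $s\ge s_n$,*

$$
\sup_{g\in B(f,s)}R_n^\vartheta(g,\hat\vartheta_n)\le(1+o(1))\,M_n^\vartheta(f,s).
$$

If $\mathscr F$ is totally bounded, then $M_n(\mathscr F)\to0$ [Yatracos (1985)], so $s_n$ may be chosen to tend to 0.

REMARK. The threshold $1/2$ is sharp. Let $\mathscr F$ be the segment joining two distinct, mutually absolutely continuous densities $f_0$ and $f_1$. Each $B(f_i,s)$ is a segment of length at most $s$, and its midpoint shows that $M_n(f_i,s)\le s/2$. If (2.7) held for $\vartheta=\iota$ and $\eta=1/2$ with a finite constant, letting $s\to0$ would force zero risk at both $f_0$ and $f_1$. This is impossible.

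Convexity cannot be omitted either, even when every ball is informative. For $\sigma\in\{0,1\}^k$, $k\ge2$, let $f_\sigma$ be uniform on the $k$ points $(i,\sigma_i)$. On $B(f_\sigma,s)$, the estimator which uses the observed coordinates and copies the others from $\sigma$ has risk at most $(1-1/k)^ns$. All balls, however small, are thus informative as soon as $(1-1/k)^n\le\eta$. Yet under the uniform prior each unobserved coordinate costs at least $1/k$, so the minimax risk of the model is at least $(1-1/k)^n>0$.

## 3. Some properties of the functional.

We now relate $\mathscr D_\eta$ to other risk bounds, express the minimax risks which define it in geometric terms, and compute it for decreasing densities.

### Lipschitz risk bounds.

Call a function $r$ on $\mathscr F$ a *risk bound* if some estimator satisfies $R_n(f,\hat f_n)\le r(f)$ for all $f\in\mathscr F$. Birgé (1989) stressed that a useful bound should be continuous in $f$. Continuity alone does not single out a best bound, since $f\mapsto\|f-f_0\|$ is a 1-Lipschitz risk bound for every $f_0$. A smaller Lipschitz constant does.

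**PROPOSITION 2.** *Let $0<\lambda<1/2$ and $\eta=(\lambda/2)^{1/2}$. On a convex model, every $\lambda$-Lipschitz risk bound $r$ satisfies*

$$
r(f)\ge\big(1-\sqrt{2\lambda}\,\big)\,\mathscr D_\eta(f,n)\qquad\text{for all }f\in\mathscr F.
$$

*Consequently, the pointwise infimum of all $\lambda$-Lipschitz risk bounds is itself a risk bound, up to a factor which depends only on $\lambda$ and tends to 1 as $\lambda\to0$.*

PROOF. With $\rho=\rho_\eta(f,n)$ we have $\eta\rho=M_n(f,\rho)\le r(f)+\lambda\rho$, which is the first assertion. The second follows because $C(\eta)\mathscr D_\eta(\cdot,n)$ is a risk bound by Theorem 1. □

### A geometric evaluation.

Let $\mathrm{KL}(g,h)=\int g\log(g/h)$. For a nonempty convex set $K\subset\mathscr F$, for instance a ball, define

$$
\mathscr E_n^\vartheta(K)=\sup\ \min_{i\ne j}\|\vartheta(g_i)-\vartheta(g_j)\|.
$$

The supremum is taken over all $N\ge2$ and all $g_1,\dots,g_N\in K$ for which some density $h$ satisfies

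$$
8n\max_i\mathrm{KL}(g_i,h)\le\log N .
$$

Thus $\mathscr E_n^\vartheta(K)$ is the largest separation available to Fano's method.

**THEOREM 2.** *Let $K$ be convex and $\varepsilon>\mathscr E_n^\vartheta(K)$. Assume that $\vartheta(K)$ can be covered by $N_0$ balls of radius $\varepsilon$, and let $q\ge1$ be an integer with $\log N_0\le2^{q^2}$. Then*

$$
\tfrac18\,\mathscr E_n^\vartheta(K)\le M_n^\vartheta(K)\le512\,(q+1)\,4^q\,\varepsilon.\tag{3.1}
$$

The upper bound uses the chain rule for information, as in Yang and Barron (1999), applied to a quantized parameter, as in Dong and Van Roy (2018). Convexity allows us to quantize again after each application, with much smaller entropy.

PROOF. *Lower bound.* Take an admissible family $g_1,\dots,g_N$ with the uniform prior. The mutual information between the index and the sample is at most $\frac18\log N$. By Fano's inequality, the error probability $p$ of any test satisfies

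$$
-p\log p-(1-p)\log(1-p)+p\log(N-1)\ge\tfrac78\log N .
$$

For $p\le1/4$ the left-hand side is less than $0.57+\frac14\log(N-1)$, which is smaller than $\frac78\log N$ for all $N\ge2$. Hence $p>1/4$. Given an estimator, test by choosing the nearest $\vartheta(g_i)$. Each error of this test entails a loss of at least half the separation, and the lower bound follows.

*Two consequences of the choice of $\varepsilon$.* By definition, for every density $h$ and integer $k\ge1$,

$$
\begin{gathered}
\{g\in K:8n\,\mathrm{KL}(g,h)\le k\}\ \text{ contains at most }e^k\text{ points}\\
\text{whose images under }\vartheta\text{ are pairwise at distance}\ge\varepsilon .
\end{gathered}\tag{3.2}
$$

Moreover,

$$
\|\vartheta(g)-\vartheta(h)\|\le\varepsilon\,\big(1+12n\,\mathrm{KL}(g,h)\big),\qquad g,h\in K.\tag{3.3}
$$

Indeed, assume the divergence is finite, and put $t=(1+12n\,\mathrm{KL}(g,h))^{-1}$ and $g_t=h+t(g-h)$. Convexity of the divergence gives $8n\,\mathrm{KL}(g_t,h)\le2/3<\log2$. The pair $g_t,h$ is therefore admissible, and its separation is $t\|\vartheta(g)-\vartheta(h)\|$.

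*A recursion.* Let $F$ be a random density drawn from a finitely supported prior on $K$. Given $F$, let $X_1,X_2,\dots$ be i.i.d. with density $F$, and write $X^u=(X_1,\dots,X_u)$. Say that the triple $(u,b,r)$ is *attained* if there are a finitely valued function $Z$ of $(F,X^u)$ and a function $V$ of $(Z,X^u)$ such that

$$
\mathrm{Ent}(Z\mid X^u)\le b,\qquad\mathbb E\|V-\vartheta(F)\|\le r .
$$

Here $\mathrm{Ent}$ is the conditional Shannon entropy. The covering shows that $(0,2^{q^2},\varepsilon)$ is attained.

Put $Q=2^q$ and $m=16Qn$, and suppose $(u,b,r)$ is attained. By the chain rule,

$$
\sum_{v=u}^{u+m-1}I(Z;X_{v+1}\mid X^v)\le b .
$$

Choose $v$ for which the corresponding term is at most $b/m$, and put

$$
G=\mathbb E[F\mid Z,X^v],\qquad\bar G=\mathbb E[F\mid X^v].
$$

Both belong to $K$ by convexity. Since $Z$ is a function of $(F,X^v)$, they are the conditional densities of $X_{v+1}$ given $(Z,X^v)$ and given $X^v$, respectively. Hence

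$$
\mathbb E\,\mathrm{KL}(G,\bar G)\le b/m,\qquad\mathbb E\|\vartheta(G)-\vartheta(F)\|\le2r.\tag{3.4}
$$

The second inequality holds because $\vartheta(G)-V=\mathbb E[\vartheta(F)-V\mid Z,X^v]$.

Let $\kappa=1+\lfloor8n\,\mathrm{KL}(G,\bar G)\rfloor$. Given $X^v$, both $G$ and $\kappa$ are functions of $Z$. Group the possible values of $Z$ according to $\kappa$. In each group, select greedily, in a fixed order, a maximal set of representatives whose values of $\vartheta(G)$ are pairwise at distance at least $\varepsilon$. By (3.2), the group $\kappa=k$ has at most $e^k$ representatives.

Let $Z'$ be the first representative in the group of $Z$ whose value $V'$ of $\vartheta(G)$ lies within $\varepsilon$ of the actual one. Give the weight $e^{-2k}$ to each representative of the group $\kappa=k$. The weights sum to less than 1, so Gibbs' inequality gives

$$
\mathrm{Ent}(Z'\mid X^v)\le2\,\mathbb E\kappa\le2+16nb/m=2+b/Q .
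$$

Thus $(v,\,2+b/Q,\,2r+\varepsilon)$ is attained, with $v<u+m$.

*End of the proof.* After $q$ steps we attain a triple with $u\le qm$, $b\le2^{q^2}Q^{-q}+4=5$ and $r=(2^{q+1}-1)\varepsilon$. Apply (3.4) once more and combine it with (3.3). This gives

$$
\mathbb E\|\vartheta(\bar G)-\vartheta(F)\|\le2r+\varepsilon(1+60n/m)\le(2^{q+2}+1)\,\varepsilon .
$$

Here $\bar G$ belongs to $K$ and depends on at most $n'=(q+1)m$ observations. Replace $\vartheta(\bar G)$ by the nearest of the $N_0$ centres. The resulting estimator has Bayes risk at most $2^{q+3}\varepsilon$.

In a dominated model with finitely many actions and bounded loss, the minimax risk over randomized rules equals the supremum of the Bayes risks over finitely supported priors [the minimax theorem; see Le Cam (1986), Chapter 2]. Therefore $M_{n'}^\vartheta(K)\le2^{q+3}\varepsilon$.

Finally, apply Lemma 1 to the model $K$, with $s=2$, sample sizes $n'$ and $n$, and $t=n/(2n')$. By Markov's inequality the probability in (2.1) is at least $1/2$. Thus

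$$
M_n^\vartheta(K)\le(4n'/n)\,M_{n'}^\vartheta(K)\le64(q+1)2^q\cdot2^{q+3}\varepsilon .\qquad\square
$$

**COROLLARY 3.** *Let $K$ be a fixed convex set on which $\vartheta$ is not constant. Assume one of the following:*

(i) *$\sup_{g\in K}\mathrm{KL}(g,h)\le b_0<\infty$ for some density $h$, as happens when $K$ has an integrable envelope;*

(ii) *the metric entropy of $\vartheta(K)$ at scale $\varepsilon$ is bounded by a polynomial in $1/\varepsilon$.*

*Then*

$$
\tfrac18\,\mathscr E_n^\vartheta(K)\le M_n^\vartheta(K)\le\exp\big(O(\sqrt{\log n})\big)\,\mathscr E_n^\vartheta(K).
$$

*In case* (i) *the implied constant depends only on $b_0$.*

PROOF. Apply (3.3) to a point of $K$ and its midpoint with another point. The divergence is at most $\log2$, whence $\mathscr E_n^\vartheta(K)\ge d^\vartheta(K)/(20n)$. Take $\varepsilon=2\mathscr E_n^\vartheta(K)$. In case (i), (3.2) gives $\log N_0\le8nb_0+1$. In case (ii), $\log N_0$ is bounded by a polynomial in $n$. In both cases we may take $q=O(\sqrt{\log n})$. □

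### Decreasing densities.

Let $HL>1$ and $S=\log(1+HL)$, and let $\mathscr F(H,L)$ be the convex set of nonincreasing densities on $[0,L)$ bounded by $H$. For this model the difficulty can be found up to constants.

**THEOREM 3.** *There is a universal constant $C_0$ such that, for $\mathscr F=\mathscr F(H,L)$, $n\ge S^2$, $0<\eta<1/2$ and every $f\in\mathscr F$,*

$$
C_0^{-1}\eta^2\,\mathscr D_\eta(f,n)\le\mathscr L(f,n^{-1/2})\le C_0\big[\mathscr D_\eta(f,n)+n^{-1/2}\big].\tag{3.5}
$$

*If moreover $f\le H/2$, then $n^{-1/2}\le8\,\mathscr D_\eta(f,n)/(1-2\eta)$.*

The proof uses an explicit substitute for $\mathscr L$. For $f\in\mathscr F$, the function $y_f=\log_2(H/f)$ is nondecreasing with values in $[0,\infty]$. Put $\nu_f(I)=\int_{\{y_f\in I\}}f$. A dyadic interval $I=[i2^{-j},(i+1)2^{-j})$, with $i,j\ge0$, is called *heavy* for $(f,z)$ if $|I|^2\nu_f(I)\ge z^2$. Heavy intervals have length at least $z$ and are finite in number. Define

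$$
\Lambda(f,z)=\sum_{I\text{ heavy}}\frac{z^2}{|I|}.
$$

Write $3I$ for the union of $I$ and its two neighbours of the same length. Select heavy intervals $I_1,I_2,\dots$ successively, each time taking a shortest one whose triple is disjoint from the previous triples. The triple of any heavy $I$ then meets some $3I_j$ with $|I_j|\le|I|$. For given $j$, there are at most six such $I$ of each length. Hence

$$
\Lambda(f,z)\le12\sum_j\frac{z^2}{|I_j|}.\tag{3.6}
$$

**LEMMA 2.** *For $f,g\in\mathscr F(H,L)$ and $z>0$,*

$$
\Lambda(g,z)\le48\big[\mathscr L(f,z)+\|f-g\|\big].\tag{3.7}
$$

*If $z=n^{-1/2}$ with $n\ge S^2$, then for every integer $k\ge1$,*

$$
\mathscr L(g,z)\le8k^{-1}\Lambda(g,k^{3/2}z)+11k^2z.\tag{3.8}
$$

PROOF. Take a partition $\{J_i\}$ and let $h$ equal $\bar f_i$ on $J_i$. Let $I_j$ be the intervals selected for $(g,z)$. Split $\{y_g\in I_j\}$ into the part $U_j$ where $y_h\notin3I_j$ and the part $U_j'$ where $y_h\in3I_j$. One of the two has $g$-mass at least $z^2/(2|I_j|^2)$.

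On $U_j$ we have $|y_h-y_g|\ge|I_j|$, and hence $|g-h|\ge|I_j|\,g/2$. In the first case, therefore, $\int_{U_j}|g-h|\ge z^2/(4|I_j|)$.

On $U_j'$ we have $h\ge g/4$. In the second case, the cells $J_i$ on which $y_h\in3I_j$ thus have total $f$-mass at least $z^2/(8|I_j|^2)$. They contribute at least $z^2/(4|I_j|)$ to $z\sum_i(\int_{J_i}f)^{1/2}$.

The sets $U_j$ are disjoint, and so are these families of cells. Hence

$$
\sum_j\frac{z^2}{|I_j|}\le4\Big[\|g-f\|+\|f-h\|+z\sum_i\Big(\int_{J_i}f\Big)^{1/2}\Big],
$$

and (3.7) follows from (3.6).

For (3.8), put $w=k^{3/2}z$ and $\tau=\lceil\log_2(nHL)\rceil$. The condition $n\ge S^2$ implies $\tau z\le4$. Start from the unit intervals of $[0,\tau)$ and keep halving those which are heavy for $(g,w)$. This ends with a partition of $[0,\tau)$ into intervals $I$ such that

$$
\nu_g(I)<\frac{w^2}{|I|^2},\qquad\sum_I\frac{w^2}{|I|}\le\tau w^2+4\Lambda(g,w).
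$$

Cut each $I$ into $k$ equal pieces. Their inverse images under $y_g$, together with $\{y_g\ge\tau\}$, partition $[0,L)$ into intervals.

On a cell where $y_g$ varies by at most $\delta\le1$, the oscillation of $g$ is at most $\delta\inf g$. The cells coming from $I$ therefore contribute to (1.1) at most

$$
\frac{|I|\,\nu_g(I)}{k}+z\big(k\,\nu_g(I)\big)^{1/2}\le\frac{2w^2}{k|I|}.
$$

The last cell has mass at most $HL2^{-\tau}\le z^2$ and contributes at most $3z^2$. The total is at most $8k^{-1}\Lambda(g,w)+(2k^2\tau+3)z^2$, which gives (3.8). □

PROOF OF THEOREM 3. Put $z=n^{-1/2}$. We have $\mathscr L(f,z)\ge z$ and $\mathscr L(f,k^{3/2}z)\le k^{3/2}\mathscr L(f,z)$. Lemma 2 therefore gives, for all $g\in\mathscr F$,

$$
\mathscr L(g,z)\le384\,k^{-1}\|f-g\|+395\,k^2\mathscr L(f,z).
$$

With $\rho=\rho_\eta(f,n)$, Birgé's inequality (1.2) yields

$$
\eta\rho=M_n(f,\rho)\le960\,k^{-1}\rho+988\,k^2\mathscr L(f,z).
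$$

The choice $k=\lceil1920/\eta\rceil$ proves the first inequality in (3.5).

For the second we use the method of Assouad (1983). Among the intervals $I_j$ selected for $(f,z)$, discard the one with left endpoint 0, if there is one. Match the others in pairs of equal length, discarding at most one of each length. Since all lengths are powers of 2 not smaller than $z$, the discarded intervals account for at most $3z$ in $\sum_jz^2/|I_j|$.

For a remaining interval $I$ of length $\ell$, let $\varphi_I(y)=\min\{\ell,\operatorname{dist}(y,\mathbb R\setminus3I)\}$, with $\varphi_I(\infty)=0$. Since $I$ is heavy, there is $a_I\in(0,1]$ such that $a_I\int f\varphi_I(y_f)=z^2/\ell$. For a pair $P=(I,I')$, put

$$
u_P=f\cdot(a_I\varphi_I-a_{I'}\varphi_{I'})(y_f).
$$

These functions have disjoint supports, and

$$
\int u_P=0,\qquad\|u_P\|=2z^2/\ell,\qquad|u_P|\le\ell f,\qquad\int u_P^2/f\le2z^2 .
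$$

For signs $\sigma_P=\pm1$, let $g_\sigma=f+\frac18\sum_P\sigma_Pu_P$. This is the value at $y=y_f$ of $H2^{-y}(1+\Phi(y)/8)$, where $\Phi$ is 1-Lipschitz, $|\Phi|\le1$ and $\Phi(0)=0$. That function of $y$ is nonnegative, nonincreasing and equal to $H$ at 0. Hence $g_\sigma\in\mathscr F$, and by (3.6),

$$
\|g_\sigma-f\|=s:=\tfrac18\sum_P\|u_P\|\ge\tfrac18\big[\Lambda(f,z)/12-3z\big].
$$

If $\sigma$ and $\sigma'$ differ in the sign $\sigma_P$ only, then $\mathrm{KL}(g_\sigma,g_{\sigma'})\le\int(g_\sigma-g_{\sigma'})^2/g_{\sigma'}\le z^2/7$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$. On the support of $u_P$, the losses of any estimator at $g_\sigma$ and at $g_{\sigma'}$ add up to at least $\|u_P\|/4$. The average of the two risks on this support is thus at least $\|u_P\|/16$.

Averaging over $\sigma$ and summing over $P$ gives $M_n(f,s)\ge s/2$. If $s>0$, the ball $B(f,s)$ is not informative, so $\mathscr D_\eta(f,n)\ge s/2$. The same inequality is trivial if $s=0$. Therefore $\Lambda(f,z)\le192\,\mathscr D_\eta(f,n)+36z$, and (3.8) with $k=1$ completes the proof of (3.5).

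Finally, suppose $f\le H/2$ and put $\delta=1/2-\eta$. Multiply $f$ by $1+\delta z$ to the left of its median and by $1-\delta z$ to the right. The result $g$ belongs to $\mathscr F$, with $\|g-f\|=\delta z$ and $n\,\mathrm{KL}(g,f)\le\delta^2$. The same two-point argument gives

$$
M_n(f,\delta z)\ge\delta z(1-\delta)/2>\eta\,\delta z .
$$

Hence $\mathscr D_\eta(f,n)\ge M_n(f,\delta z)\ge\delta z/4$. □

## 4. Conclusion.

In a convex model, the global and the local points of view can be reconciled at every sample size. The whole model is an informative ball, so the estimator of Theorem 1 is minimax up to the factor $C(\eta)$. It keeps this property on all smaller balls, down to the radius $\rho_\eta(f,n)$. No competitor can improve on it by more than that factor throughout an informative ball. Since $C(\eta)$ tends to 1, Corollary 2 gives exact local asymptotic minimaxity in totally bounded convex models, even when neither the rate nor the limiting constant is known.

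For $\mathscr F(H,L)$ and $n\ge S^2$, we can combine (1.2), (2.9) and (3.5). On every informative ball,

$$
\sup_{g\in B(f,s)}R_n(g,\tilde f_n)\le\tfrac52\,C_0\left[\frac{M_n(f,s)}{1-\sqrt{2\eta}}+n^{-1/2}\right].\tag{4.1}
$$

Up to constants and the parametric term, the Grenander estimator is thus an explicit version of the estimator of Theorem 1. By Proposition 2, in the same sense, no risk bound with Lipschitz constant below $1/2$ improves on $\mathscr L(f,n^{-1/2})$ at even one density. This confirms Birgé's interpretation of his functional on these classes.

Several questions remain. We do not know whether the factor $\exp(O(\sqrt{\log n}))$ in Corollary 3 can be replaced by a power of $\log n$. The constants of Theorem 3 are certainly far from the best. It would also be useful to know which convex models admit a locally minimax estimator that is as easy to compute as Grenander's.
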